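# Offloading Away Client Drift in Space-Air-Ground Federated Learning: Random Data Exchange and the Optimal Round–Traffic Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over space-air-ground integrated networks moves training samples between nodes throughout training. The existing non-convex guarantee for this scheme shows no benefit from this movement. It is governed by the worst-case dissimilarity $\hat\delta$ of the local gradients, which costs order $\hat\delta\epsilon^{-3}$ rounds to reach gradient norm $\epsilon$. We prove that offloading removes most of this cost when the transmitted samples are chosen at random. If the offloading flow mixes within $m$ rounds, the offloadable data need no dissimilarity condition between nodes. They contribute their sample variance divided by the average local sample count, plus order $\sqrt m\,\epsilon^{-2}$ rounds. The local updates and the aggregation rule are unchanged. We also prove that the square root is optimal, by constructing one dataset that is hard for every offloading policy and every sequence of learning rates up to $1/L$. For two nodes with large datasets that may exchange a fraction $\beta$ of their samples per round, this determines the optimal round complexity up to constants over a wide range of $\beta$.

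## I. Introduction

Federated averaging [2] is usually analyzed with a fixed assignment of samples to nodes. In a space-air-ground integrated network (SAGIN), the assignment is itself a control variable. In the scheme of Han et al. [1], ground devices, air nodes and satellites pass non-sensitive samples to one another in each round to balance their workloads. Their main theorem shows that the method still approaches a stationary point of a non-convex loss.

### A. Motivation and Key Questions

The theorem of [1] sees the data placement only through the aggregation weights and a bound on the gap between local and global gradients. One would expect nodes that keep trading samples to become alike, but the theorem cannot confirm this. A random subset of the data has an accurate gradient at any *fixed* model, whereas the trained model depends on the subset. In high dimension, moreover, every partition can be very heterogeneous at some model.

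This raises two questions. First, does continual offloading provably accelerate convergence, in any dimension and from any initial placement? Second, how much data must be moved to obtain a given acceleration, and can a policy that inspects the data beat random selection?

### B. Main Contributions

Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, and $T=L\Delta/\epsilon^2$.

- **A stronger convergence theorem:** Theorem 1 contains the theorem of [1], up to absolute constants, as the case in which no sample is offloaded at random. When all samples are offloadable and have smooth losses, it replaces the $T\hat\delta/\epsilon$ rounds due to heterogeneity by
$$T\sqrt m+\frac{T\nu}{\epsilon\sqrt n}+\frac{\nu^2}{\epsilon^2}.$$
Here $m$ is the mixing time of the offloading flow, $\nu^2$ is the variance of a one-sample gradient, and $n$ is the average number of samples per node. The theorem allows arbitrary routes, time-varying dataset sizes and privacy-sensitive data. The dissimilarity of data that cannot move remains in the bound.

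- **A lower bound for every offloading policy:** Theorem 2 gives a trade-off between rounds and transmitted samples. It holds even if the policy knows all the losses and also chooses the learning rates.

- **The optimal rate under a traffic budget:** For two nodes that may move a fraction $\beta$ of the samples per round, the two theorems give the complexity $\Theta(T\min\{\beta^{-1/2},\nu/\epsilon\})$ in the regime of Corollary 3.

### C. Related Works

**FL with fixed datasets:** The reference non-convex rate under gradient dissimilarity is due to Koloskova et al. [3]; see also [4]. It contains the term $T\hat\delta/\epsilon$. Sharper bounds use higher-order smoothness, weak convexity or Hessian similarity [5], [6], and the convex case has recently been refined in [7]. Other analyses replace dissimilarity by lower bounds on the local losses or related growth conditions [8], [9]. Control variates [4] avoid drift without moving data, but they change the update rule. Our results concern the plain averaging rule used in [1].

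**FL with data sharing or shuffling:** Zhao et al. [10] proposed sharing a common dataset. Li et al. [11] showed that shuffling a fraction of the data once reduces the gradient dissimilarity quadratically in that fraction. Global and local shuffling are analyzed in [12], and repeated partial exchange is proposed and evaluated in [13]. Random exchange is therefore not our idea. To our knowledge, the dimension-free $\sqrt m$ guarantee and the lower bound over all policies are new.

**Proof techniques:** Our mixing condition is modeled on the consensus condition of [3], applied to data instead of models. Comparing with an earlier iterate is standard for Markovian sampling [14]. Our negative correlation argument is a discrete form of Liggett's comparison inequality [15, Ch. VIII]. The lower bound borrows two ideas from generalization theory: using one coordinate per subset of the samples [16], and making the iterate record the training set [17].

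Section II gives the setup and Section III the method. Section IV states the convergence theorem, Section V establishes its optimality, and Section VI concludes. The main proofs are in the Appendix.

## II. Problem Setup

There are $N$ samples with losses $f_j:\mathbb R^d\to\mathbb R$. There are $M$ nodes, comprising the ground devices, the air nodes and the serving satellite. The objective is
$$F(w)=\frac1N\sum_{j=1}^N f_j(w),\qquad F(w^{(0)})-\inf F\le\Delta .$$
In round $r$, the samples are partitioned into local datasets $\mathcal D_i^{(r)}$ of deterministic sizes. Let $\ell_i^{(r)}$ be the average loss on $\mathcal D_i^{(r)}$, and put
$$\lambda_i^{(r)}=|\mathcal D_i^{(r)}|/N,\qquad \Lambda_r=\sum_i(\lambda_i^{(r)})^2 .$$
Empty nodes are omitted from all sums.

A set $\mathcal O$ of non-sensitive samples, called the *pool*, is offloaded at random. Write $\alpha=|\mathcal O|/N$ and $n=|\mathcal O|/M$. Node $i$ holds the part $\mathcal O_i^{(r)}$ of the pool, of size $n_i^{(r)}$. The initial placement, indexed by $r=-1$, is arbitrary. Samples outside the pool follow any deterministic placement; for example, sensitive samples stay with their owners.

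Let $F_{\mathcal O}$ be the average loss on the pool. The *mixed loss* $\bar\ell_i^{(r)}$ is obtained from $\ell_i^{(r)}$ by replacing the loss of each pool sample by $F_{\mathcal O}$. It is deterministic, and
$$\sum_i\lambda_i^{(r)}\ell_i^{(r)}=\sum_i\lambda_i^{(r)}\bar\ell_i^{(r)}=F. \tag{1}$$
If $\alpha=0$, then $\bar\ell_i^{(r)}=\ell_i^{(r)}$. If $\alpha=1$, then $\bar\ell_i^{(r)}=F$.

## III. Methodology Overview

Each round $r=0,\dots,R-1$ consists of offloading, local training and aggregation, in this order.

### A. Randomized Data Offloading

The latency optimizer of [1] decides how many samples cross each link and leaves open which ones. We take any deterministic choice of these numbers and select the samples uniformly at random.

Formally, offloading consists of finitely many *stages*, each specified by integers $t_{ii'}\ge0$. Using fresh independent randomness, every node $i'$ splits its pool samples uniformly into parts of sizes $t_{ii'}$. It sends part $i$ to node $i$ and keeps part $i'$. Relay buffers that are empty during training are allowed and do not count toward $M$.

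Associate with a stage the matrix with entries $t_{ii'}/\sum_{i''}t_{ii''}$. It maps the node averages of any fixed function of the samples to their expected values after the stage. It preserves $\sum_i n_ia_i$, where $n_i$ denotes the current pool sizes. By Jensen's inequality, it does not increase the weighted norm $(\sum_i n_ia_i^2)^{1/2}$. Let $W^{(r)}$ be the product of the stage matrices of round $r$.

**Definition 1.** An integer $m\ge1$ is a *mixing window* if every product $W^{(k+m-1)}\cdots W^{(k)}$ over $m$ consecutive rounds at least halves the weighted norm of every vector $a$ with $\sum_i n_i^{(k-1)}a_i=0$.

All traffic generated by load balancing counts toward this condition. If it does not mix fast enough, one can append the following exchange, which preserves all dataset sizes. For some $\beta\in(0,1]$, each node uploads $b_i=\lceil\beta n_i\rceil$ pool samples to a buffer at the satellite and receives $b_i$ random samples from that buffer.

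The matrix of this exchange is
$$(Wa)_i=a_i-\frac{b_i}{n_i}(a_i-\bar a),\qquad \bar a=\frac{\sum_ib_ia_i}{\sum_ib_i}.$$
It is self-adjoint for the weighted inner product. If $\sum_in_ia_i=0$, then
$$\beta\sum_in_ia_i^2\le\sum_ib_i(a_i-\bar a)^2=\langle a,(I-W)a\rangle\le\sum_in_ia_i^2 .$$
Thus $W$ contracts such vectors by the factor $1-\beta$, and $\lceil1/\beta\rceil$ is a mixing window. Alternatively, one full exchange ($\beta=1$) every $m$ rounds gives the window $m$.

### B. Local Training and Model Aggregation

These steps are those of [1]. Starting from $w_i^{(r,0)}=w^{(r)}$, the nodes compute
$$w_i^{(r,h+1)}=w_i^{(r,h)}-\eta_r\tilde\nabla\ell_i^{(r)}(w_i^{(r,h)}),\quad 0\le h<H,\qquad w^{(r+1)}=\sum_i\lambda_i^{(r)}w_i^{(r,H)}, \tag{2}$$
where $\tilde\nabla$ denotes a mini-batch gradient. Satellite handover does not alter these equations.

## IV. Convergence Analysis

**Assumption 1.** Every local loss $\ell_i^{(r)}$ is $L$-smooth, and so is $f_j$ for every $j\in\mathcal O$.

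**Assumption 2.** Given the past and the current placement, the mini-batch gradients are unbiased, are independent across nodes, and have variance at most $\sigma^2$.

**Assumption 3.** For every $r$, at the point $w=w^{(r)}$,
$$\text{(a)}\quad \mathbb E\sum_i\lambda_i^{(r)}\|\nabla\bar\ell_i^{(r)}(w)-\nabla F(w)\|^2\le c_r\,\mathbb E\|\nabla F(w)\|^2+\delta_r^2,$$
$$\text{(b)}\quad \mathbb E\,\frac1{|\mathcal O|}\sum_{j\in\mathcal O}\|\nabla f_j(w)-\nabla F_{\mathcal O}(w)\|^2\le\nu^2 .$$

It suffices that (a) and (b) hold at every fixed $w$, and in that form neither depends on which pool samples a node holds. For $\alpha=1$, part (a) holds with $c_r=\delta_r=0$. For $\alpha=0$, the assumptions follow from those used in [1], and all terms containing $\alpha$ below are omitted.

For comparison, [1, Theorem 1] assumes that the *actual* local losses satisfy $\|\nabla\ell_i^{(r)}-\nabla F\|^2\le\hat c_r\|\nabla F\|^2+\hat\delta_r^2$. With $\Gamma_R=\sum_{r<R}\eta_r$ and $\eta_r\le1/(2\sqrt{1+\hat c_r}HL)$, it bounds the left side of (5) below by
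$$\frac{4\Delta}{H\Gamma_R}+\frac{4L\sigma^2}{\Gamma_R}\sum_r\eta_r^2\Lambda_r+\frac{2H^2L^2}{\Gamma_R}\sum_r\eta_r^3\big(\sigma^2+2\hat\delta_r^2\big). \tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $m$ be a mixing window, and let*
$$0<\eta_r\le\frac1{HL}\min\Big\{\frac1{2\sqrt{1+c_r}},\ \frac1{10\sqrt{\alpha m}}\Big\}. \tag{4}$$
*Put $\chi_r=32/n+4^{1-\lfloor r/m\rfloor}$. Then*
$$\frac1{\Gamma_R}\sum_{r<R}\eta_r\mathbb E\|\nabla F(w^{(r)})\|^2\le\frac{6\Delta}{H\Gamma_R}+\frac{13L\sigma^2}{\Gamma_R}\sum_{r<R}\eta_r^2\Lambda_r+\frac{20H^2L^2}{\Gamma_R}\sum_{r<R}\eta_r^3\Big(\frac{2\sigma^2}H+\delta_r^2+\alpha^2\nu^2\chi_r\Big). \tag{5}$$

*Proof.* See Appendix A. ∎

With an empty pool, (5) recovers (3) up to constants. It also saves a factor $H$ in the last noise term, which is known for fixed datasets [3]. The new feature is that the heterogeneity of the pool decays geometrically to the level $\nu^2/n$, while the learning rate shrinks only by $\sqrt{\alpha m}$.

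**Corollary 1.** *Under Assumptions 1–3 with mixing window $m$, suppose that $c_r\le c$, $\delta_r\le\delta$ and $\Lambda_r\le\Lambda$. A constant learning rate makes the left side of (5) at most $\epsilon^2$ after*
$$R=O\left(T\Big(\sqrt{1+c+\alpha m}+\frac{\delta+\sigma/\sqrt H+\alpha\nu/\sqrt n}{\epsilon}+\frac{\sigma^2\Lambda}{H\epsilon^2}\Big)+\frac{\alpha\nu^2}{\epsilon^2}\right) \tag{6}$$
*rounds.*

*Proof.* Let $\tau=\eta HL$ and $\zeta^2=2\sigma^2/H+\delta^2+32\alpha^2\nu^2/n$. Since $\sum_r4^{1-\lfloor r/m\rfloor}\le16m/3$ and $\alpha m\tau^2\le1/100$, the right side of (5) is at most
$$\frac{6L\Delta}{\tau R}+\frac{13\tau\sigma^2\Lambda}{H}+20\tau^2\zeta^2+\frac{2\alpha\nu^2}R .$$
Take $\tau=\min\{\frac1{2\sqrt{1+c}},\frac1{10\sqrt{\alpha m}},\frac{H\epsilon^2}{52\sigma^2\Lambda},\frac{\epsilon}{9\zeta}\}$. ∎

To interpret (6), let $\alpha=1$, so that $c=\delta=0$. Suppose that mini-batches of size $b$ are drawn with replacement, with $bH\le n$, and that the placement in some round satisfies the hypothesis of [1] with constants $(0,\hat\delta)$. The law of total variance allows $\nu^2=b\sigma^2+\hat\delta^2$, and hence
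$$\nu^2/n\le\sigma^2/H+\hat\delta^2/n .$$
So the heterogeneity term $T\hat\delta/\epsilon$ of [1], [3] is divided by $\sqrt n$.

For nonnegative losses, such as cross-entropy, Assumption 3(b) can be dropped. The argument is the self-bounding one of [8], [18].

**Corollary 2.** *Keep the hypotheses of Theorem 1 except Assumption 3(b). Suppose that all $f_j\ge0$ and $\sum_{r<R}(\eta_rHL)^3\chi_r\le3/40$. Then (5) holds with $\nu$ replaced by $0$, with $\Delta$ replaced by $F(w^{(0)})$, and with its right side doubled.*

*Proof.* See Appendix A. ∎

For $\alpha=1$, Corollary 2 uses no part of Assumption 3.

## V. Optimality of Randomized Offloading

We now let the policy be arbitrary. Consider two nodes that hold $N/2$ samples each and run (2) with exact local gradients. The placement in round $0$ is free. Let $B$ count the number of times that a sample changes node between consecutive rounds.

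**Theorem 2.** *There is an absolute constant $K\ge1$ with the following property. Let $N\ge4$ be even, $H\ge2$, and $K\ln N\le D\le T/K$. There are $L$-smooth losses $f_1,\dots,f_N$ on some $\mathbb R^d$, and a starting point, with*
$$F(w^{(0)})-\inf F\le\Delta,\qquad \sup_{j,w}\|\nabla f_j(w)-\nabla F(w)\|\le D\epsilon,$$
*such that the following holds for every sequence of balanced partitions and all learning rates $\eta_r\in[0,1/L]$. If some local or aggregated model in the first $R$ rounds satisfies $\|\nabla F\|\le\epsilon$, then*
$$\frac RD+\frac{BD}N\ge\frac TK. \tag{7}$$

*Proof.* See Appendix B. ∎

The losses are fixed before the partitions and learning rates are chosen. Thus (7) covers randomized and adaptive policies, including policies that know all the losses.

**Corollary 3.** *In this two-node setting, consider $L$-smooth losses with gap at most $\Delta$ and $\|\nabla f_j-\nabla F\|\le\nu$. Impose the budget $B\le\beta NR$. Suppose that*
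$$\nu^2\le L\Delta,\qquad N\ge\nu^2/\epsilon^2,\qquad \min\{\beta^{-1/2},\nu/\epsilon\}\ge K\ln N .$$
*With the best offloading policy and the best learning rates in $[0,1/L]$, the worst-case number of rounds needed to output an iterate with $\mathbb E\|\nabla F\|^2\le\epsilon^2$ is*
$$\Theta\left(\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{\sqrt\beta},\frac\nu\epsilon\Big\}\right).$$

*Proof.* Let $D$ be the displayed minimum. Then $K\le D\le\sqrt T$, so $D\le T/K$. Since $\beta D\le1/D$, inequality (7) gives $R\ge TD/(2K)$.

For the upper bound, if $D=\beta^{-1/2}$, put $m=\lceil1/\beta\rceil$ and make a full exchange in rounds $m-1,2m-1,\dots$. This respects the budget, and (6) with $\alpha=1$ gives $R=O(TD)$. If $D=\nu/\epsilon$, move nothing and apply (6) with an empty pool, $c=0$ and $\delta=\nu$. In both cases, output a uniformly random $w^{(r)}$. ∎

**Remark 1.** A one-time shuffle cannot replace continual offloading. With $B=0$ and $D=\nu/\epsilon$, Theorem 2 forces $\Omega(T\nu/\epsilon)$ rounds for every initial partition. For the same reason, the term $\delta_r$ for immovable data cannot be removed from (5).

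**Remark 2.** Theorem 1 does not follow by inserting better constants into earlier bounds. On the instance of Theorem 2, *every* partition has $\sqrt{\hat c}+\hat\delta/\epsilon=\Omega(D)$, as shown in Appendix B. For $D=\nu/\epsilon$, the bounds of [1], [3] therefore give no fewer than order $T\nu/\epsilon$ rounds, whatever is offloaded. In the regime of Corollary 3, Theorem 1 gives $O(T\sqrt m)$.

## VI. Conclusion and Future Directions

Random selection of the offloaded samples turns load balancing into a remedy for client drift. Slow mixing costs the square root of the mixing window, and no policy improves this dependence in general.

Our lower bound uses two nodes and a dimension exponential in $N$, and it requires $D\ge K\ln N$. It remains open to determine the trade-off for each fixed number of nodes, in moderate dimension, and for exchange rates above order $1/\ln^2N$. Another direction is to include the mixing window in the latency optimization of [1].

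## Appendix

### A. Proof of Theorem 1

Write $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$ and $\tau_r=\eta_rHL$. All second moments below are finite by Assumptions 1 and 2. Define
$$U_r=\frac1H\sum_{h<H}\sum_i\lambda_i^{(r)}\nabla\ell_i^{(r)}(w_i^{(r,h)}),$$
and let $\Xi_r$ be the corresponding average of the mini-batch errors. Then
$$L(w^{(r+1)}-w^{(r)})=-\tau_r(U_r+\Xi_r). \tag{8}$$
The $\Xi_r$ are martingale differences with $\|\Xi_r\|_{\mathbb E}^2\le\sigma^2\Lambda_r/H$. Set
$$G_r=\|\nabla F(w^{(r)})\|_{\mathbb E},\qquad A_r=\|U_r-\nabla F(w^{(r)})\|_{\mathbb E},$$
$$I_r=\sum_i\lambda_i^{(r)}\|\nabla\ell_i^{(r)}(w^{(r)})-\nabla\bar\ell_i^{(r)}(w^{(r)})\|_{\mathbb E}.$$

The first lemma is a standard descent and drift estimate, close to Lemmas 1 and 2 of [1].

**Lemma 1.** *If $\tau_r\le1/(2\sqrt{1+c_r})$, then*
$$\tau_rG_r^2\le2L\,\mathbb E[F(w^{(r)})-F(w^{(r+1)})]+\tau_rA_r^2+2\tau_r^2\sigma^2\Lambda_r/H, \tag{9}$$
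$$A_r^2\le\tfrac12G_r^2+6\tau_r^2\big(\delta_r^2+I_r^2+2\sigma^2/H\big). \tag{10}$$

Let $\mathcal F_k$ be the history before the offloading of round $k$. It determines $w^{(0)},\dots,w^{(k)}$. For a random array of vectors $g=(g_j)_{j\in\mathcal O}$, define the seminorms
$$|g|=\Big(\frac1{|\mathcal O|}\sum_j\mathbb E\|g_j\|^2\Big)^{1/2},\qquad \mathcal I_r(g)=\frac1N\sum_i\Big\|\sum_{j\in\mathcal O_i^{(r)}}g_j\Big\|_{\mathbb E}.$$

**Lemma 2.** *If $g$ is $\mathcal F_k$-measurable, $\sum_jg_j=0$ and $r\ge k$, then*
$$\mathcal I_r(g)\le\alpha\big(2^{-\lfloor(r-k)/m\rfloor}+\sqrt{2/n}\big)|g| .$$

The current gradients depend on recent placements. The next lemma charges this dependence to the distance traveled by the model. Put
$$X=\sum_{r<R}\tau_rG_r^2,\qquad Y=\sum_{r<R}\tau_rA_r^2,\qquad V=\frac{\sigma^2}H\sum_{r<R}\tau_r^2\Lambda_r,\qquad\bar\tau=\max_{r<R}\tau_r .$$

**Lemma 3.** *Under Assumptions 1, 2 and 3(b),*
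$$\sum_{r<R}\tau_r^3I_r^2\le128\alpha^2m^2\bar\tau^4(X+Y)+64\alpha^2m\bar\tau^3V+\alpha^2\nu^2\sum_{r<R}\tau_r^3\chi_r .$$

The lemmas are proved in Appendix C. Let
$$\mathcal E=\sum_{r<R}\tau_r^3\big(2\sigma^2/H+\delta_r^2+\alpha^2\nu^2\chi_r\big).$$
Condition (4) gives $\alpha m\bar\tau^2\le1/100$ and $\alpha\bar\tau\le1/2$. Multiplying (10) by $\tau_r$, summing, and using Lemma 3 yields
$$Y\le\tfrac12X+0.08(X+Y)+2V+6\mathcal E .$$
Hence $Y\le\frac23X+2.2V+6.6\mathcal E$. Substituting this into the sum of (9) gives
$$X+6L\,\mathbb EF(w^{(R)})\le6LF(w^{(0)})+13V+20\mathcal E. \tag{11}$$
Use $\mathbb EF(w^{(R)})\ge\inf F$ and divide by $HL\Gamma_R$ to obtain (5). ∎

*Proof of Corollary 2.* Let $\bar F=\max_{k\le R}\mathbb EF(w^{(k)})$. A nonnegative $L$-smooth function satisfies $\|\nabla f_j\|^2\le2Lf_j$, and $\alpha F_{\mathcal O}\le F$. So Assumption 3(b) holds with $\nu^2=2L\bar F/\alpha$.

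Let $Q$ be the right side of (11) without its $\nu$ term. That term is at most $3L\bar F$. Applying (11) at every horizon up to $R$ gives $6L\bar F\le Q+3L\bar F$. Therefore $X\le Q+3L\bar F\le2Q$. ∎

### B. Proof of Theorem 2

The model has to travel along a slope divided into $P$ sections. In each section it first records the current partition at a tiny amplitude. The record is then amplified. Finally, the sample losses use it to make that partition heterogeneous, which stalls the model until many samples have moved.

We work in normalized units with a slope $\mu\in(0,1/4]$. In any Euclidean space, let
$$\varphi(v)=(1+\|v\|^2)^{-1/2},\qquad\Pi(v)=\varphi(v)v .$$
The Jacobian $J_v$ of $\Pi$ satisfies
$$J_vb=\varphi(v)b-\varphi(v)^3\langle v,b\rangle v,\qquad \varphi(v)^3I\preceq J_v\preceq I,\qquad J_vv=\varphi(v)^3v. \tag{12}$$
The map $\Pi$ and its first two derivatives are bounded independently of the dimension.

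Identify the unordered balanced partitions with
$$\mathcal S=\Big\{s\in\{\pm1\}^N:\sum_js_j=0,\ s_1=1\Big\}.$$
For $y\in\mathbb R^N$, define $q(y)\in\mathbb R^{\mathcal S}$ by
$$q_s(y)=\Big(\tfrac1N\langle s,\Pi(y)\rangle^2-\big(1-\tfrac1N\big)\|\Pi(y)\|^2\Big)_+^2 .$$
Fix the following scalar functions.

- $\omega_0:\mathbb R\to[0,1]$ is smooth, is supported in $[1,5]$, equals $1$ on $[2,4]$, and has $|\omega_0'|\le2$.
- $\omega_1:\mathbb R\to[0,1]$ is smooth and is supported in $[9,14]$. On $[10,13]$ it satisfies $\omega_1\ge1/2$ and $\omega_1'=-1/10$.
- $\psi(0)=0$ and $\psi'(a)=(\min\{a,\mu,2-a\})_+$.
- $\kappa(0)=0$ and $\kappa'(x)=\min\{1,(14P+1-x)_+\}$.

The variables are $x\in\mathbb R$, $y\in\mathbb R^N$, and $z_p,u_p\in\mathbb R^{\mathcal S}$ for $0\le p<P$. All start at zero. Set $f_j=F+h_j$, where
$$F=-\mu\kappa(x)-\sum_p\psi(\|z_p\|)-\mu\sum_p\omega_0(x-14p)\langle\Pi(z_p),q(y)\rangle,$$
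$$h_j=-\Big(y_j-\frac1N\sum_{j'}y_{j'}\Big)-\sum_p\omega_1(x-14p)\sum_{s\in\mathcal S}s_j\,\Pi(u_p)_s\,\Pi(z_p)_s .$$
Since $\sum_jh_j=0$, the average loss is $F$. Under the partition $s$, the two local losses are $F\pm h^s$, where
$$h^s=\frac1N\sum_js_jh_j=-\frac{\langle s,y\rangle}N-\sum_p\omega_1(x-14p)\langle\Pi(u_p),\mathbf A\Pi(z_p)\rangle. \tag{13}$$
Here $\mathbf A$ is the diagonal matrix with entries $\langle s,s'\rangle/N$, $s'\in\mathcal S$.

**Lemma 4.** *For an absolute constant $C_0$, each $f_j$ is $C_0$-smooth and $\|\nabla h_j\|\le C_0$. Moreover, $F(0)-\inf F\le18\mu P$, and $-\partial_xF\in[\frac78\mu,\frac98\mu]$ whenever $x\le14P$. If $y=as$ with $a\ge0$ and $s\in\mathcal S$, then $q(y)=N^{-2}\|\Pi(y)\|^4e_s$, and every $\nabla q_{s'}(y)$ is a nonnegative multiple of $s$.*

**Lemma 5.** *There are absolute constants $C_1\ge C_0$, $C_2$ and $\mu_0>0$ with the following property. Suppose that $\mu\ln N\le\mu_0$ and that all $\eta_r\le1/C_1$. If some local or aggregated model in the first $R$ rounds has $x\ge14P$, then*
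$$P\le4B/N+C_2\mu^2R .$$

The lemmas are proved in Appendix C. Choose
$$\mu=2C_1/D,\qquad P=\lfloor T/(36D)\rfloor,\qquad a=2\epsilon/\mu .$$
For large $K$ we have $\mu\le1/4$, $\mu\ln N\le\mu_0$ and $P\ge T/(72D)$. Replace each $f_j$ by
$$w\mapsto\frac{a^2C_1}L\,f_j\Big(\frac{Lw}{aC_1}\Big).$$
The new losses are $L$-smooth, and their gradients are scaled by $a$. Their gradient deviations are at most $aC_1=D\epsilon$, and the gap is at most $36DP\epsilon^2/L\le\Delta$. A learning rate $\eta\le1/L$ corresponds to the normalized rate $\eta L/C_1\le1/C_1$.

By Lemma 4, the rescaled gradient norm is at least $\frac78a\mu>\epsilon$ wherever $x\le14P$. Lemma 5 therefore gives
$$\frac T{72D}\le\frac{4B}N+\frac{4C_1^2C_2R}{D^2},$$
which is (7) for large $K$. ∎

For Remark 2, take $x=10$, $z_0=e_s$, and all other variables zero. In normalized units, $\|\nabla F\|=\sqrt2\mu$ and $\|\nabla h^s\|\ge2^{-3/2}$ at this point. After rescaling, these are of order $\epsilon$ and $D\epsilon$, respectively.

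### C. Proof of Lemmas

#### 1) Proof of Lemma 1

We drop the index $r$ and write $w=w^{(r)}$. By (1), $F$ is $L$-smooth. From (8) and $\mathbb E\langle\nabla F(w),\Xi\rangle=0$,
$$2L\,\mathbb E[F(w^{(r+1)})-F(w)]\le-2\tau\mathbb E\langle\nabla F(w),U\rangle+2\tau^2\|U\|_{\mathbb E}^2+2\tau^2\sigma^2\Lambda/H .$$
Now $-2\mathbb E\langle\nabla F(w),U\rangle=A^2-G^2-\|U\|_{\mathbb E}^2$ and $\tau\le1/2$, which gives (9).

Let $a_i=\|\nabla\ell_i(w)\|_{\mathbb E}$ and $d_{i,h}=\|w_i^{(r,h)}-w\|_{\mathbb E}$. Smoothness and orthogonality of the mini-batch errors give
$$d_{i,h}\le\eta ha_i+\eta L\sum_{h'<h}d_{i,h'}+\eta\sigma\sqrt h .$$
The average $\bar d_i$ over $h<H$ thus satisfies $\bar d_i\le\frac12\eta Ha_i+\tau\bar d_i+\frac23\eta\sigma\sqrt H$. By (1) and $\tau\le1/2$,
$$A\le L\sum_i\lambda_i\bar d_i\le\tau\Big(\sum_i\lambda_ia_i+\frac{4\sigma}{3\sqrt H}\Big).$$
By Cauchy–Schwarz, (1) and Assumption 3(a),
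$$\sum_i\lambda_ia_i\le\Big(\sum_i\lambda_i\|\nabla\bar\ell_i(w)\|_{\mathbb E}^2\Big)^{1/2}+I\le\sqrt{1+c}\,G+\delta+I .$$
Hence $A\le G/2+\tau(\delta+I+4\sigma/(3\sqrt H))$. Squaring gives (10). ∎

#### 2) Proof of Lemma 2

Let $Z_i=\sum_{j\in\mathcal O_i^{(r)}}g_j$ and $\bar Z_i=\mathbb E[Z_i\mid\mathcal F_k]$.

*The conditional mean.* Let $a_i$ be the average of $g$ over $\mathcal O_i^{(k-1)}$. Then $\sum_in_i^{(k-1)}a_i=0$ and $\sum_in_i^{(k-1)}\|a_i\|^2\le\sum_j\|g_j\|^2$. Also, $\bar Z_i=n_i^{(r)}(W^{(r)}\cdots W^{(k)}a)_i$. Applying Definition 1 in each coordinate gives
$$\sum_{i:\,n_i^{(r)}>0}\frac{\|\bar Z_i\|^2}{n_i^{(r)}}\le4^{-\lfloor(r-k)/m\rfloor}\sum_j\|g_j\|^2 .$$
Taking expectations and using Cauchy–Schwarz,
$$\sum_i\|\bar Z_i\|_{\mathbb E}\le2^{-\lfloor(r-k)/m\rfloor}|\mathcal O|\,|g|. \tag{14}$$

*The fluctuation.* Condition on $\mathcal F_k$. Let $\mathsf P$ be the transition matrix of a single sample in one stage. Suppose that two distinct samples sit at nodes $i_1,i_2$ and move to $i_1',i_2'$. For every real function $\phi$ on the nodes,
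$$\mathbb E[\phi(i_1')\phi(i_2')]\le(\mathsf P\phi)(i_1)\,(\mathsf P\phi)(i_2).$$
Indeed, the moves are independent if $i_1\ne i_2$. Otherwise $\phi(i_1')$ and $\phi(i_2')$ are two draws without replacement from one list, so their covariance is nonpositive.

Iterate this inequality backward through the stages, starting from the indicator of node $i$. It shows that the indicators $\mathbf 1\{j\in\mathcal O_i^{(r)}\}$ have a covariance matrix $C$ with nonpositive off-diagonal entries. The rows of $C$ sum to zero, because $n_i^{(r)}$ is deterministic. Therefore
$$\mathbb E[\|Z_i-\bar Z_i\|^2\mid\mathcal F_k]\le\sum_{j,j'}|C_{jj'}|\,\|g_j\|^2=2\sum_jC_{jj}\|g_j\|^2\le2\sum_j\Pr(j\in\mathcal O_i^{(r)}\mid\mathcal F_k)\|g_j\|^2 .$$
Sum over $i$, take expectations, and apply Cauchy–Schwarz:
$$\sum_i\|Z_i-\bar Z_i\|_{\mathbb E}\le\sqrt{2M|\mathcal O|}\,|g| .$$
Adding (14) and dividing by $N$ proves the lemma. ∎

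#### 3) Proof of Lemma 3

Let $g_j^{(k)}=\nabla f_j(w^{(k)})-\nabla F_{\mathcal O}(w^{(k)})$. Then $I_r=\mathcal I_r(g^{(r)})$ and $|g^{(k)}|\le\nu$. Centering does not increase a mean square, so
$$|g^{(k)}-g^{(k')}|\le L\|w^{(k)}-w^{(k')}\|_{\mathbb E}.$$

Fix $r$ and put $r_a=(r-am)_+$. Let $a^*$ be the least $a\ge0$ for which $r_a=0$ or $2^{-a}\le\sqrt{2/n}$. Decompose
$$g^{(r)}=g^{(r_{a^*})}+\sum_{a<a^*}\big(g^{(r_a)}-g^{(r_{a+1})}\big).$$
The $a$-th difference is $\mathcal F_{r_a}$-measurable. For $a<a^*$ we have $r-r_a=am$ and $\sqrt{2/n}<2^{-a}$. Applying Lemma 2 to each term gives
$$I_r\le\alpha S_r+\alpha\nu\big(2^{-\lfloor r/m\rfloor}+2\sqrt{2/n}\big),\qquad S_r=\sum_{a<a^*}2^{1-a}L\|w^{(r_a)}-w^{(r_{a+1})}\|_{\mathbb E}.$$
In particular,
$$I_r^2\le2\alpha^2S_r^2+\alpha^2\nu^2\chi_r. \tag{15}$$

Set $p_k=2m\tau_k^2\|U_k\|_{\mathbb E}^2+2\tau_k^2\sigma^2\Lambda_k/H$. By (8) and the orthogonality of the $\Xi_k$,
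$$L^2\|w^{(r_a)}-w^{(r_{a+1})}\|_{\mathbb E}^2\le\sum_{r_{a+1}\le k<r_a}p_k .$$
Cauchy–Schwarz then gives $S_r^2\le8\sum_a2^{-a}\sum_{r_{a+1}\le k<r_a}p_k$. Each pair $(a,k)$ occurs for at most $m$ values of $r$. Since $\|U_k\|_{\mathbb E}^2\le2G_k^2+2A_k^2$,
$$\sum_{r<R}S_r^2\le16m\sum_{k<R}p_k\le16m\big(4m\bar\tau(X+Y)+2V\big).$$
Multiply (15) by $\tau_r^3$ and sum to finish. ∎

#### 4) Proof of Lemma 4

Distinct $s,s'\in\mathcal S$ satisfy $|\langle s,s'\rangle|\le N-4$. So the largest eigenvalue of $(ss^\top+s's'^\top)/N$ is at most $2-4/N$, and $q_s(y)$ and $q_{s'}(y)$ cannot both be positive. Thus $q(y)$ has at most one nonzero entry, and $\|q(y)\|\le N^{-2}$.

Each $q_s$ has a bounded and Lipschitz gradient, with absolute constants. This gradient vanishes wherever $q_s$ does. A comparison of two points involves at most two entries of $q$, so $q$ also has a bounded and Lipschitz derivative.

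Every summand of $F$ or $h_j$ containing $\omega_0$ or $\omega_1$ is therefore a product of bounded maps with bounded Lipschitz derivatives. The pairing in $h_j$ is through the matrix $\operatorname{diag}(s_j)_{s\in\mathcal S}$, which has norm one. For different $p$, these summands are supported in disjoint intervals of $x$. The terms $\psi(\|z_p\|)$ are $1$-smooth and involve disjoint variables. This proves the existence of $C_0$.

The gap bound follows from $F(0)=0$, $\kappa\le14P+1$ and $\psi\le2\mu$. For $x\le14P$, we have $|\partial_xF+\mu|\le2\mu/N^2\le\mu/8$.

Finally, let $y=as$ with $a\ge0$. Substitution gives the stated value of $q(y)$, and hence $\nabla q_{s'}(y)=0$ for $s'\ne s$. The function $q_s$ is invariant under orthogonal maps fixing $s$ and is nondecreasing along this ray. So $\nabla q_s(y)$ is a nonnegative multiple of $s$. ∎

#### 5) Proof of Lemma 5

We take $C_1$ large and $\mu_0$ small. In particular, $\eta\le1$, and each local step changes $x$ by at most $1/2$. The *duration* of a set of steps is the sum of their learning rates. The symbol $\gtrsim$ hides positive absolute constants.

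*Reduction to one node.* Negating $y$ and all the $u_p$ preserves $F$ and negates $h^s$. If these variables vanish at the start of a round, the two nodes follow mirror-image trajectories. Aggregation then keeps their common $x$ and $z_p$, and resets $y$ and the $u_p$ to zero. By induction, it suffices to follow the node with loss $F+h^s$.

Fix $p$, drop it from the notation, and put $\xi=x-14p$. By (13), a step acts as
$$u^+=u+\eta\omega_1(\xi)J_u\mathbf A\Pi(z),\qquad z^+=(1+\theta)z+\eta J_z\big[\omega_1(\xi)\mathbf A\Pi(u)+\mu\omega_0(\xi)q(y)\big], \tag{16}$$
where $\theta=\eta\psi'(\|z\|)/\|z\|$, and $\theta=0$ if $z=0$.

The vectors to which the Jacobians are applied have norm at most one. By (12), $u^+$ is thus a nonnegative combination of $u$ and $\mathbf Az$. Likewise, $z^+$ is a nonnegative combination of $z$, $\mathbf Au$ and $q(y)$. Together with Lemma 4, induction gives the following facts.

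1. The vectors $z$ and $\mathbf Au$ have nonnegative entries.
2. After $k$ steps of a round with partition $s$, the vector $y$ is a nonnegative multiple of $s$, and $\|y\|\ge k\eta/\sqrt N$.
3. The vectors $z$ and $u$ are supported on partitions that were in use at an earlier step with $\omega_0(\xi)>0$.
4. $\|z^+\|\ge\|z\|+\eta\psi'(\|z\|)$. This holds because the bracket $b$ in (16) satisfies $\langle z,J_zb\rangle=\varphi(z)^3\langle z,b\rangle\ge0$.

*Phases.* Phase $p$ consists of the steps from the first iterate with $x\ge14p$ to the first with $x\ge14(p+1)$. Let $R_p$ be the number of rounds containing such a step, and let $B_p$ be the number of sample moves between these rounds. Each boundary between rounds is interior to at most one phase. Hence $\sum_pB_p\le B$ and $\sum_p(R_p-1)\le R$.

We will show that, for an absolute constant $C_3\ge1$,
$$B_p>N/4\quad\text{or}\quad R_p\ge1/(C_3\mu^2). \tag{17}$$
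For small $\mu_0$, the second alternative gives $R_p-1\ge1/(2C_3\mu^2)$. Summing over $p$ then proves the lemma with $C_2=2C_3$.

To prove (17), we may assume that $B_p\le N/4$ and $R_p\le\mu^{-2}$. Any two partitions of the phase then satisfy $|\langle s,s'\rangle|\ge N/2$. By fact 3, throughout the phase,
$$\|\mathbf A\Pi(z)\|\ge\tfrac12\|\Pi(z)\|. \tag{18}$$
The phase starts with $\xi\le1/2$. While $0\le\xi\le9$, each step increases $\xi$ by between $\frac78\mu\eta$ and $\frac98\mu\eta$.

*Recording.* The steps that start with $\xi\in[2,3]$ have duration at least $1/(2\mu)$. So some round contains $l$ consecutive such steps with $l\eta\ge\mu/2$. If $l\ge2$, select the last $\lfloor l/2\rfloor$ of them. If $l=1$, select that step, unless it is the first of its round, in which case select the next one. This is possible because $H\ge2$.

The selected steps are consecutive and have duration at least $\mu/6$. At each of them, $\omega_0=1$, $\omega_1=0$ and $\|y\|\ge\mu/(4\sqrt N)$. By Lemma 4, $q(y)=q_s(y)e_s$ with $q_s(y)\gtrsim\mu^4/N^4$.

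By (12) and (16), each selected step increases $z_s$ by at least $\eta\mu\varphi(z)^3q_s(y)$. Either $\|z\|\ge1$ already, or $\varphi(z)^3\ge2^{-3/2}$. By fact 4, in both cases $\|z\|\gtrsim\mu^6/N^4$ by the time $\xi$ reaches $5$.

*Amplification.* While $\|z\|\le1$, fact 4 gives $\|z^+\|\ge\|z\|+\eta\min\{\|z\|,\mu\}$. Since $1+\eta\ge2^\eta$, the norm reaches $1$ within a further duration of $1/\mu+O(\ln(N/\mu))$. For small $\mu_0$, this is at most $3/\mu$.

The passage from the first iterate with $\xi\ge5$ to the first with $\xi>9$ has duration at least $3/\mu$. Hence $\|z\|\ge1$ from the latter iterate on, and (18) gives $\|\mathbf A\Pi(z)\|\ge2^{-3/2}$. For the rest of the phase $\xi\ge8.5$, because only steps starting at $\xi>9$ can move backward. In particular, $\omega_0(\xi)=0$ there.

*Stalling.* Within a round, let $\Phi(u,z)=\langle\Pi(u),\mathbf A\Pi(z)\rangle$. It is smooth with an absolute constant, and it is nonnegative along the trajectory by fact 1. When $\omega_0(\xi)=0$, update (16) can be written as
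$$u^+=u+\eta\omega_1\nabla_u\Phi,\qquad z'=z+\frac{\eta\omega_1}{1+\theta}\nabla_z\Phi,\qquad z^+=(1+\theta)z' .$$
This is a gradient ascent step followed by a dilation of $z$. The dilation multiplies $\Phi$ by a factor of at least one. For large $C_1$, therefore,
$$\Phi(u^+,z^+)\ge\Phi(u,z)+\tfrac12\eta\omega_1\|\nabla_u\Phi\|^2 .$$

Let $\Omega$ be the sum of $\eta\omega_1(\xi)$ over the preceding steps of the current round. Both $u$ and $\Omega$ vanish at the start of each round, and also until $\xi$ first exceeds $9$. By (16), $\|u\|\le\Omega$. After amplification, and while $\Omega\le1$, we get from (12) that
$$\|\nabla_u\Phi\|\ge\varphi(u)^3\|\mathbf A\Pi(z)\|\ge1/8 .$$
It follows that $\Phi\ge\min\{1,\Omega\}/128$.

A step starting at $\xi\in[10,13]$ changes $\xi$ by $\eta(\mu-\Phi/10)$ and increases $\Omega$ by at least $\eta/2$. So $l$ consecutive such steps within one round change $\xi$ by at most
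$$l\eta\mu-\frac\eta{2560}\sum_{k<l}\min\{1,k\eta\}.$$
For $l=1$, this is at most $\mu$. For $l\ge2$, the sum is at least $\frac l6\min\{1,l\eta\}$. With $t=l\eta$, the change is then at most
$$t\mu-\frac{t\min\{1,t\}}{15360}\le C_3\mu^2,\qquad C_3=3840,$$
provided that $\mu\le1/15360$. Both bounds are below $1/2$.

Now consider a round of the phase that starts at $\xi_0\le12$. A run of iterates that enters $[10,13]$ from the left starts at or below $10.5$, so it stays below $11$. A run that begins with the round stays below $12.5$. If that run lasts the whole round, it has $H\ge2$ steps and ends at or below $\xi_0+C_3\mu^2$.

Thus the phase does not end in this round, and the round ends at $\xi\le\max\{\xi_0,11\}+C_3\mu^2$. At least $1/(C_3\mu^2)$ rounds are needed before one can start beyond $12$. This proves (17). ∎

## References

[1] D.-J. Han, W. Fang, S. Hosseinalipour, M. Chiang, and C. G. Brinton, "Orchestrating federated learning in space-air-ground integrated networks: Adaptive data offloading and seamless handover," arXiv:2408.09522, 2024.

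[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[5] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[6] R. Luo, S. U. Stich, S. Horváth, and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," *AISTATS*, 2025.

[7] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

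[8] R. Das, A. Acharya, A. Hashemi, S. Sanghavi, I. S. Dhillon, and U. Topcu, "Faster non-convex federated learning via global and local momentum," arXiv:2012.04061, 2020.

[9] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

[10] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," arXiv:1806.00582, 2018.

[11] B. Li, Y. Esfandiari, M. N. Schmidt, T. S. Alstrøm, and S. U. Stich, "Synthetic data shuffling accelerates the convergence of federated learning under data heterogeneity," *Trans. Mach. Learn. Res.*, 2024.

[12] Q. Meng, W. Chen, Y. Wang, Z.-M. Ma, and T.-Y. Liu, "Convergence analysis of distributed stochastic gradient descent with shuffling," *Neurocomputing*, 2019.

[13] T. T. Nguyen et al., "Why globally re-shuffle? Revisiting data shuffling in large scale deep learning," *IEEE IPDPS*, 2022.

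[14] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, 2012.

[15] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[17] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv:2401.12058, 2024.

[18] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," *Trans. Mach. Learn. Res.*, 2023.
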